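# Computing Strongest Polynomial Summaries for Masked Programs with Affine or Hyperbolic Cores

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a masked program, core variables $y$ are updated by polynomial maps, and the other variables $z$ are updated affinely, with coefficients polynomial in $y$. Wu et al. synthesize invariants of such programs from templates of a prescribed degree. We show that no template is needed for equalities if branching is nondeterministic and the core is *tame*. Tameness means that every composition of core updates is an invertible affine map, or is cohomologically hyperbolic over a fixed block of variables with invertible affine updates. It holds, for example, if in each branch the top-degree parts of the core update have no nontrivial common zero.

For tame programs with rational coefficients, we compute the ideal of *all* polynomial relations between the initial and the current state. The number of branches is arbitrary, and the updates of $z$ may be singular. This extends the theorem of Hrushovski, Ouaknine, Pouly and Worrell on affine programs to a class of nonlinear, unsolvable loops. The proof combines an effective degree bound for linear difference equations over hyperbolic maps with a flattening theorem.

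For one branch and a fixed rational initial state, we show that the strongest polynomial invariant is computable when there is one core variable. When the core is affine, computing it is Turing equivalent to the Skolem problem.

## 1 Introduction

A Hoare-style proof of a loop needs an inductive invariant. Constraint-solving methods look for one in a template supplied by the user. When they fail, the user cannot tell whether the template was too small or no suitable invariant exists.

Wu, Wang, Xue, Zhan, Zhi and Yang [24] identified a structure that makes such constraints convex. The variables split into core variables $y$ and non-core variables $z$, and the $i$th branch performs
$$y\gets f_i(y),\qquad z\gets A_i(y)z+b_i(y).\tag{1}$$
Their Mask algorithm uses semidefinite programming to find invariants $z=I(y)$, where $I$ has a given degree. We call programs of the form (1) *masked*. They describe sums, products and linear recurrences driven by a polynomial iteration.

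We ask whether this structure allows one to compute all polynomial equalities, of every shape and degree. For affine programs with nondeterministic branching, this is possible [16]. For polynomial programs it is impossible [16]. The complete methods known in between rely on recurrences with closed forms [21, 27], or treat a single branch driven by a counter [13].

**Contributions.** We treat branching as nondeterministic. The *strongest polynomial summary* of a program is the ideal of polynomial relations between initial and current values that hold on all runs from all states. Our main result is the following.

> **Main result (Theorem 4).** The strongest polynomial summary of a tame masked program over $\mathbb Q$ is computable.

Tameness (Definition 3) concerns only the core. It covers all invertible affine cores, all nonconstant cores in one variable, and generic cores of every dimension and degree. Nothing is assumed about $A_i$ and $b_i$. Some hypothesis on the core is necessary, since the summary is uncomputable for noninvertible affine cores (Proposition 5).

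The proof has two main new ingredients.

1. *A degree bound* (Theorem 1). Over a cohomologically hyperbolic map $g$, the rational solutions of a projective equation $v\circ g=Bv$ with $B$ invertible have computably bounded degree. This lets us summarize the repetition $w^*$ of any path $w$ of a tame program.
2. *A flattening theorem* (Theorem 3). A tame masked program has the same summary as some finite sequence $w_1^*\cdots w_s^*$ of single-path loops.

We also treat single-branch masked loops with a fixed rational initial state (Theorem 5). With one core variable, the strongest polynomial invariant is computable. With an affine core, the problem is Turing equivalent to the Skolem problem. On this class, that matches the lower bound known for general single-path loops [18].

**Structure.** Section 2 introduces the tools and the problem. Section 3 proves the degree bound. Section 4 summarizes one path, and Section 5 summarizes all paths. Section 6 gives extensions and a limit. Section 7 discusses related work, and Section 8 concludes.

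## 2 Preliminaries

**Basic Notations.** Let $\Omega$ be a computable algebraically closed field of countably infinite transcendence degree over $\mathbb Q$. Varieties are identified with their $\Omega$-points, and closures are Zariski closures. The letter $C$ denotes the algebraic closure of a finitely generated subfield, and $k$ denotes $\mathbb Q$ or such a field $C$.

A point is *generic* over $k$ if its coordinates are algebraically independent over $k$. Any two generic points of $\Omega^n$ are conjugate under $\mathrm{Aut}(\Omega/k)$. The *degree* of a point of $\mathbb P^{N-1}(k(y))$ is the largest degree in a representation by coprime polynomials. We freely use elimination and irreducible decomposition.

### 2.1 Algebraic Tools

We use four published results.

**Fact 1 (Schur).** A finitely generated torsion subgroup of a linear algebraic group over $\Omega$ is finite.

**Fact 2 ([15], [3, Cor. 4.1]).** For a linear algebraic group $H$, let $H^t$ be the common kernel of the characters of the identity component $H^\circ$. It equals the subgroup generated by the unipotent elements. Every closed subgroup $G\subseteq \mathrm{GL}_r$ lies in a closed subgroup $H$ that is cut out by polynomials of degree at most $(4r)^{3r^2}$ and satisfies $H^t\subseteq G^\circ$.

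**Fact 3 ([10]).** The lattice of multiplicative relations among given nonzero elements of a finitely generated field of characteristic zero is computable.

**Fact 4 ([1], see also [5]).** Let $K_0=C(t,s_1,\dots,s_e)$, with $\sigma t=t+c$ and $\sigma s_i=q_is_i$. Here $c$ is a positive integer, the $q_i\in\overline{\mathbb Q}^\times$ are multiplicatively independent, and $t$ may be absent. Given a nonzero operator $L\in K_0[\sigma]$, one can compute:

- a $C$-basis of its solutions in $K_0$;
- finitely many pairs $(u,U)$, with $u\in K_0^\times$ and $U\subset K_0$ a finite-dimensional $C$-space, such that every right factor $\sigma-\rho$ of $L$ with $\rho\ne0$ has $\rho=u\,\sigma(a)/a$ for one of the pairs and some $a\in U$.

The next two lemmas are essentially standard. Compare [8] for the first.

**Lemma 1.** Given a smooth irreducible affine variety $U$ over $C$, one can compute $\rho_1,\dots,\rho_l\in C(U)^\times$ such that every unit on $U$ has a positive power in the group generated by $C^\times$ and the $\rho_i$.

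*Proof.* We use induction on $\dim U$, the case of a point being trivial. Choose a relatively algebraically closed subfield $K_1\supseteq C$ over which $C(U)$ has transcendence degree one. On the corresponding projective curve over $K_1$, the divisors of units of $U$ are supported on a computable finite set.

The rank of the lattice of principal divisors with this support is computable. Lower bounds come from enumerating functions. Upper bounds come from certifying that points of the Jacobian are independent, by specializing to a number field and approximating their Néron–Tate regulator. By Néron's theorem [23, §11.1], some specialization is injective on the group they generate, so the bounds meet.

We thus find functions whose divisors span a sublattice of finite index. Shrink $U$ so that they are units and $U$ maps smoothly onto a smooth affine model $U_1$ of $K_1$. A power of any unit is then a monomial in these functions times a unit on $U_1$. ∎

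**Lemma 2.** Let $p_0,p_1,\dots$ be an orbit of a rational map $F$ that is defined at every $p_j$.

(a) Suppose all tails from index $J$ on have the same closure. Then, for some $N$, the closures $V_i$ of $\{p_{J+i+Nj}\mid j\ge0\}$, $0\le i<N$, are irreducible, and $F(V_i)$ is dense in $V_{i+1\bmod N}$.

(b) The closure of the orbit is computable from $F$, $p_0$ and its dimension $d$.

*Proof.* (a) Let $V$ be the common closure. Since $F(V)$ is dense in $V$, the map $F$ permutes the components. Let $V_0,\dots,V_{N-1}$ be the cycle of a component containing $p_J$. The $i$th subsequence lies in $V_i$, and together the subsequences are dense in $V$. So each is dense in its $V_i$.

(b) For any $J$ and $N$, the closures of the $N$ subsequences have nonincreasing dimensions. The image of the last subsequence is the first one without its initial term. So all have dimension $d$.

Search for $J,N$ and irreducible $V_i\ni p_{J+i}$ of dimension $d$ with $F(V_i)\subseteq V_{i+1\bmod N}$. They exist by (a) and Noetherianity. For any such data, the closure is $\{p_0,\dots,p_{J-1}\}\cup\bigcup_iV_i$. ∎

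### 2.2 Problem Formulation

**Program Model.** A masked program has variables $y=(y_1,\dots,y_n)$ and $z$, and a finite set $\Sigma$ of branches (1) with rational coefficients. Assignments are simultaneous, and any branch may be taken at any time. Appending a constant coordinate $1$ to $z$, we write the non-core update as $z\gets A_i(y)z$ with an $m\times m$ matrix $A_i$.

A word $w\in\Sigma^*$ is executed from left to right. Its effect is $(f_w,A_w)$, where
$$f_{uv}=f_v\circ f_u,\qquad A_{uv}(y)=A_v(f_u(y))\,A_u(y).\tag{2}$$
The empty word $\varepsilon$ acts as the identity.

**Definition 1 (Summary).** The *strongest polynomial summary* is the ideal of all $\varphi\in\mathbb Q[y,z,y',z']$ with $\varphi(y,z,f_w(y),A_w(y)z)=0$ for all states $(y,z)$ and all words $w$. The *strongest polynomial invariant* for a set of initial states is the ideal of the set of reachable states.

For a dominant rational self-map $h$ of $\mathbb P^\nu$, let $\pi_0,\pi_1$ be the projections from its graph, and put
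$$\delta_i(h)=(\pi_0^*\mathcal O(1))^{\nu-i}(\pi_1^*\mathcal O(1))^i\quad(0\le i\le\nu),\qquad \delta_{\nu+1}(h)=0.$$
These integers are computable, and they are submultiplicative under composition [22].

**Definition 2 (Hyperbolicity).** Let $f(\xi,x)=(\ell(\xi),h(\xi,x))$, where $\ell$ is invertible affine and $x$ consists of $\nu\ge1$ variables. Write $f^j=(\ell^j,h_j)$, and regard $h_j$ as a map in $x$ over $\overline{k(\xi)}$. We call $f$ *hyperbolic in $x$* if $h$ is dominant and one of the dynamical degrees
$$\lambda_i=\lim_{j\to\infty}\delta_i(h_j)^{1/j},\qquad 0\le i\le\nu,$$
is larger than all the others. When $\xi$ is empty, this is the usual cohomological hyperbolicity.

**Definition 3 (Tameness).** A masked program is *tame* if there is a splitting $y=(\xi,x)$, where either block may be empty, such that:

- each $f_i$ has the form $(\ell_i(\xi),h_i(\xi,x))$ with $\ell_i$ invertible affine;
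- each $f_w$ is invertible affine or hyperbolic in $x$.

Our algorithm receives the splitting and takes tameness as a promise. The following sufficient condition is decidable.

**Proposition 1.** Let each $f_i$ have the form above. Suppose that, for each $i$, either $f_i$ is invertible affine, or $h_i$ has degree $d_i\ge2$ in $x$ and the degree-$d_i$ parts of its entries have no nontrivial common zero over $\overline{\mathbb Q(\xi)}$. Then the program is tame.

*Proof.* Each $h_i$ extends to a morphism $\mathbb P^\nu\to\mathbb P^\nu$. If $w$ contains a non-affine branch, the $x$-part of $f_w$ is a morphism of some degree $d\ge2$. Then $\lambda_i=d^i$. ∎

A single branch whose core is a Hénon map is also tame, since its dynamical degrees are $1,d,1$ with $d\ge2$.

### 2.3 Arrows

A *system* over $k$ is a monoid $\mathcal U$ of words, with dominant rational maps $f_w$ and matrices $A_w$ over $k(y)$ satisfying (2). It is *invertible* if all $A_w$ are invertible. For systems introduced as invertible, matrices range over $\mathrm{GL}$ and closures are taken there.

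An *arrow* is a triple $(y,M,y')$ with $y$ and $y'$ each generic over $k$. The product of $(y,M,y')$ and $(y',M',y'')$ is $(y,M'M,y'')$. A word gives the arrows $w[y]=(y,A_w(y),f_w(y))$. For a language $L\subseteq\mathcal U$, we write:

- $\mathrm{cl}(L)$ for the closure of all $w[y]$ with $w\in L$ and $y$ generic;
- $[L]$ for the set of arrows in $\mathrm{cl}(L)$;
- $W_L(y)$ for the closure of $\{(A_w(y),f_w(y))\mid w\in L\}$, for one generic $y$.

The set $W_L(y)$ is defined over $k(y)$. Clearing denominators in its equations gives polynomials that vanish on $\mathrm{cl}(L)$. Hence $W_L(y)$ is the fibre of $\mathrm{cl}(L)$ over $y$, and each of the two is computable from the other.

**Lemma 3.** We have $[L][L']\subseteq[LL']$. Moreover, $\mathrm{cl}(LL')$ is the closure of $[L][L']$, and it is computable from $\mathrm{cl}(L)$ and $\mathrm{cl}(L')$.

*Proof.* Let $\gamma\in[L]$ end at $y'$. For $w\in L'$, continuity gives $\gamma\cdot w[y']\in[LL']$. Taking the closure over $w$ proves the inclusion. The description of $\mathrm{cl}(LL')$ follows.

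To compute it, form the fibre product of $\mathrm{cl}(L)$ and $\mathrm{cl}(L')$ over the generic midpoint. Every component of either set dominates both copies of $\Omega^n$, so the generic points of this product are composable pairs of arrows. Every composable pair is a specialization of one of them. Now eliminate. ∎

**Lemma 4.** In an invertible system, write $W=W_{\mathcal U}$. If $(y,M,y')\in[\mathcal U]$, then $W(y')M=W(y)$. Consequently $[\mathcal U]$ is a groupoid. Each nonempty fibre of $W(y)$ over a generic point is a single coset $MG$ of the closed group
$$G=\{M\mid W(y)M=W(y)\}=\{M\mid (y,M,y)\in[\mathcal U]\}.$$

*Proof.* Lemma 3 gives $W(y')M\subseteq W(y)$. An automorphism of $\Omega/k$ sending $y$ to $y'$ shows that these closed sets are homeomorphic. A strict inclusion would therefore give an infinite descending chain, so they are equal.

Since $(\mathrm{Id},y)\in W(y)$, we get $(M^{-1},y)\in W(y')$, which is the inverse arrow. If $(M,y')$ and $(M',y')$ lie in $W(y)$, then $M^{-1}M'$ stabilizes $W(y)$. The remaining claims follow. ∎

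**Reduced Systems.** The *rank* of a word $w$ is the rank of $A_w$ over $k(y)$. For words $p,q$ of rank $r$, write $p\to q$ if $pq$ has rank $r$. A product $p_1\cdots p_N$ of words of rank $r$ has rank $r$ exactly when $p_1\to\cdots\to p_N$. Indeed, as long as the rank remains $r$, the image of a partial product is the image of its last factor.

Let $u\to u$, and let $\mathcal U_u$ consist of $\varepsilon$ and the words of rank $r$ that begin and end with $u$. This is a monoid. Factor $A_u=TR$ over $k(y)$, where $R$ has $r$ rows. For $w\in\mathcal U_u$, there is a unique $B_w\in\mathrm{GL}_r(k(y))$ with
$$R(f_w(y))\,A_w(y)=B_w(y)\,R(y).$$
The pairs $(f_w,B_w)$ form an invertible system, the *reduced system* of $u$. The map
$$(y,M,y')\longmapsto\big(y,\;T(y')MR(y),\;f_u(y')\big)\tag{3}$$
sends the reduced arrow of $w$ to the original arrow of $wu$. By continuity, it sends the reduced set $[L]$ into the original set $[Lu]$, with dense image.

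## 3 Bounding the Degrees of Rational Solutions

### 3.1 An Exchange Inequality

**Lemma 5.** Let $p,q\ge1$, and let $\alpha,\beta,\eta,\zeta$ be nef classes on a smooth projective variety $Y$. Let $\Theta$ be a product of $\dim Y-p-q$ nef classes, and put
$$I_{a,b}=\alpha^a\beta^b\eta^{p+q-a-b}\Theta,\qquad J_{a,b}=\zeta\alpha^a\beta^b\eta^{p+q-1-a-b}\Theta.$$
Then
$$J_{0,0}\,I_{q,p}\le\tfrac14\,16^{pq}\max\{J_{q,0}I_{0,p},\;J_{0,p}I_{q,0}\}.$$

*Proof.* By continuity, we may assume that all classes are ample. Consider four ample classes $v_i$, and let $a_{ij}$ be the intersection of $v_iv_j$ with a fixed product of $\dim Y-2$ ample classes. For $s,t>0$, the Hodge index inequality for $v_1+sv_2$ and $v_3+tv_4$ gives
$$a_{13}+ta_{14}+sa_{23}+st\,a_{24}\ge2\sqrt{st\,a_{12}a_{34}}.$$
Choose $st=a_{13}/a_{24}$ and $s/t=a_{14}/a_{23}$. We obtain Ptolemy's inequality $\sqrt{a_{12}a_{34}}\le\sqrt{a_{13}a_{24}}+\sqrt{a_{14}a_{23}}$, and hence
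$$a_{12}a_{34}\le4\max\{a_{13}a_{24},\,a_{14}a_{23}\}.\tag{4}$$
This is the case $p=q=1$.

We use induction on $p+q$, and assume $q\ge2$ by symmetry. The case $(1,p)$ with $\Theta\eta^{q-1}$ and the case $(q-1,p)$ with $\Theta\alpha$ give
$$J_{0,0}I_{1,p}\le\tfrac14 16^{p}\max\{J_{1,0}I_{0,p},\,J_{0,p}I_{1,0}\},\tag{5}$$
$$J_{1,0}I_{q,p}\le\tfrac14 16^{(q-1)p}\max\{J_{q,0}I_{1,p},\,J_{1,p}I_{q,0}\}.\tag{6}$$
Taking $v_3=v_4=\eta$ in (4) gives
$$J_{1,p}I_{0,p}\le4J_{0,p}I_{1,p},\qquad I_{a+1,b+1}I_{a,b}\le4I_{a+1,b}I_{a,b+1}.\tag{7}$$
If the maximum in (5) is its first term, combine (5), (6) and the first inequality of (7).

Otherwise, multiply the second inequality of (7) over $1\le a<q$ and $0\le b<p$. This gives $I_{q,p}I_{1,0}\le4^{(q-1)p}I_{q,0}I_{1,p}$, and the claim follows from (5). ∎

### 3.2 The Degree Bound

**Definition 4 (Standard Map).** A *standard map* over $C$ has the form
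$$g(t,s,x)=(t+c,\;q_1s_1,\dots,q_es_e,\;h(t,s,x)),$$
where $c$ and the $q_i$ are as in Fact 4 and $h\in C(t,s)[x]^\nu$. It must be hyperbolic in $x$ if $\nu\ge1$. Any of the three blocks may be absent.

Iterates of standard maps are standard. Write $K_0=C(t,s)$, $K=K_0(x)$ and $\sigma\varphi=\varphi\circ g$. For $B\in\mathrm{GL}_N(K)$, we study the projective equation
$$\sigma(v)=Bv,\qquad v\in\mathbb P^{N-1}(K).\tag{8}$$

**Proposition 2.** The degree in $x$ of the solutions of (8) has a computable bound.

*Proof.* Assume $\nu\ge1$, and let $\lambda_p$ be the largest dynamical degree. Then $p\ge1$, since $\lambda_0=1\le\lambda_1$. Put $\kappa=16^{\nu^2}$. Comparing growth rates shows that, for large $j$,
$$\delta_p(h_{2j})>\kappa\,\delta_p(h_j)\max\{\delta_{p-1}(h_j),\delta_{p+1}(h_j)\}.\tag{9}$$
Find such a $j$ by search. Iterating (8), we may replace $g$ by $g^j$ and assume $j=1$. Write $\delta_i=\delta_i(h)$. Let $b$ bound the $x$-degrees of polynomial matrices proportional to $B$ and $B^{-1}$, and let $d$ be the $x$-degree of $v$.

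Work over $\overline{K_0}$. A prime denotes the application of $\sigma$ to coefficients in $K_0$ only, which preserves all degrees in $x$. Then $h_2=h'\circ h$, and (8) gives $v'\circ h=Bv$ and $v''\circ h'=B'v'$.

Choose a birational morphism $\pi_0:Y\to\mathbb P^\nu$, with $Y$ smooth and projective, such that $\pi_1=h\pi_0$, $\pi_2=h'\pi_1$ and $\phi=v'\pi_1$ are morphisms. Let $\alpha,\eta,\beta,\zeta$ be the pullbacks of $\mathcal O(1)$ under $\pi_0,\pi_1,\pi_2,\phi$, respectively. Since
$$\phi=(Bv)\circ\pi_0=(B'^{-1}\circ\pi_1)\,(v''\circ\pi_2),$$
the classes $(d+b)\alpha-\zeta$ and $d\beta+b\eta-\zeta$ are effective. The morphism $\pi_1$ has degree $\delta_\nu$, so $\zeta\eta^{\nu-1}=\delta_\nu d$.

Suppose $q=\nu-p\ge1$. In the notation of Lemma 5,
$$J_{0,0}=\delta_\nu d,\quad I_{q,p}=\delta_p(h_2),\quad I_{q,0}=\delta_p,\quad I_{0,p}=\delta_\nu\delta_p,$$
$$J_{q,0}\le(d+b)\delta_{p-1},\qquad J_{0,p}\le\delta_\nu(d\delta_{p+1}+b\delta_p).$$
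The lemma yields
$$d\,\delta_p(h_2)\le\kappa\,\delta_p\max\{(d+b)\delta_{p-1},\;d\delta_{p+1}+b\delta_p\}.$$
This also holds for $p=\nu$, because then $\delta_\nu d=\zeta\eta^{\nu-1}\le(d+b)\delta_{\nu-1}$ and $\delta_\nu(h_2)=\delta_\nu^2$. Both sides of (9) are integers, so
$$d\le\kappa\,b\,\delta_p\max\{\delta_{p-1},\delta_p\}.\qquad∎$$

**Theorem 1 (Degree Bound).** Given a standard map $g$ and $B\in\mathrm{GL}_N(K)$, one can compute a bound on the degrees of all solutions of (8).

*Proof.* First let $\nu=0$. Write $\sigma(v)=\mu Bv$ with a vector $v$ and $\mu\in K_0^\times$. By linear algebra, compute a nonzero operator $L_i$ that annihilates the $i$th coordinate of every solution of $\sigma X=BX$ in any difference extension.

Adjoin an indeterminate $\theta$ with $\sigma\theta=\theta/\mu$. Then $\theta v$ is such a solution. So for $v_i\ne0$, the operator $\sigma-\sigma(v_i)/(\mu v_i)$ is a right factor of $L_i$. By Fact 4,
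$$\frac{\sigma(v_i)}{\mu v_i}=u_i\frac{\sigma(a_i)}{a_i},$$
with $u_i$ in a known finite set and $a_i$ in a known finite-dimensional space. The function $\rho=v_ia_j/(v_ja_i)$ satisfies $\sigma\rho=(u_i/u_j)\rho$. So it too lies in one of finitely many computable finite-dimensional spaces. This bounds the degrees of the ratios $v_i/v_j$, and hence that of $v$.

Now let $\nu\ge1$. Represent $v$ by coprime polynomials in $K_0[x]$, of degree bounded by Proposition 2, and write $\sigma(v)=\mu Bv$. The $x$-degree of $\mu$ is bounded as well.

Let $\varphi\in K_0[x]$ be irreducible, and suppose it divides neither the Jacobian of $h$ nor a denominator of $B$ or $B^{-1}$. Then $Bv$ is regular and nonzero at the generic point of $\{\varphi=0\}$. The same holds for $\sigma(v)=v'\circ h$. Indeed, $h$ is étale there, while the common zeros of $v'$ have codimension at least two. So $\mu$ has neither a zero nor a pole along $\varphi=0$. Hence $\mu=\mu_0\mu_1$, with $\mu_0\in K_0^\times$ and $\mu_1$ in a computable finite set.

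Fix $\mu_1$, and let $a$ be the vector of coefficients of $v$. The equation becomes $M\sigma(a)=\mu_0M'a$ for two known $K_0$-linear maps $M,M'$. They are injective, because $h$ is dominant and $B$ is invertible. Choose a linear projection $\Pi$ for which $\Pi M$ and $\Pi M'$ are both invertible. Then $\sigma(a)=(\Pi M)^{-1}\Pi M'a$ projectively, and the case $\nu=0$ applies. ∎

**Corollary 1.** For a standard map over $C$, the orbit of a point generic over $C$ is dense.

*Proof.* If $\sigma\varphi=\varphi$, then every $[1:\varphi^j]$ solves (8) with $B=\mathrm{Id}$. So $\varphi\in C$.

Let $\mathbf m$ be the vector of all monomials up to a given degree. The $K$-span of the vectors $\sigma^j\mathbf m$ is $\sigma$-stable. Its reduced echelon basis is therefore fixed by $\sigma$ and has entries in $C$. Monomials are linearly independent over $C$, so the span is the whole space. Thus no nonzero polynomial of that degree vanishes on a generic orbit. ∎

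## 4 Summarizing a Single Path

We follow the scheme of Hrushovski [15] and Feng [13]. We first approximate a Galois group by a group of bounded degree, and then correct the approximation by characters. By Lemma 2, only the dimension is needed.

**Proposition 3.** Let $g$ be a standard map over $C$ in $n$ variables, let $B\in\mathrm{GL}_r(C(y))$, and put $F(M,y)=(B(y)M,g(y))$. Let $y_0$ be either generic over $C$, or a $C$-point with a well-defined dense orbit along which $B$ is regular and invertible. Then the closure of the $F$-orbit of $(\mathrm{Id},y_0)$ is computable.

*Proof.* **Step 1: Reduction to a group.** Fix $y_*$ generic over $C$. Let $W$ be the orbit closure of $(\mathrm{Id},y_*)$, and let $G$ be as in Lemma 4. By that lemma, every tail of the orbit is dense in $W$. By Lemma 2(a) and Corollary 1, every component of $W$ dominates $\Omega^n$ and is the closure of an orbit of an iterate of $F$. So $\dim W=n+\dim G$.

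Let $V$ be an $F$-stable closed set dominating $\Omega^n$. It has a point over some $g^j(y_*)$. Therefore:

$(*)$ $V$ contains a right translate of $W$.

In particular, this applies to the orbit closure of $(\mathrm{Id},y_0)$. Conversely, $W$ has a point over some $g^j(y_0)$, so a translate of $W$ contains a tail of that orbit. The two closures thus have the same dimension. By Lemma 2(b), it suffices to compute $\dim G$.

**Step 2: An approximation of $G$.** Enlarge $C$ to contain $y_*$, so that $W$ and $G$ are defined over $C$. Let $K=C(y)$, and let $Q\subseteq\mathrm{GL}_r$ be the generic fibre of $W$. This is a $K$-variety, and over $\overline K$ it is a coset $M_0G$.

For a matrix $X$ of indeterminates, set $\sigma X=BX$. Consider the $\sigma$-stable $K$-subspaces of $K[X]_{\le D}$, where $D=(4r)^{3r^2}$. Their Plücker points satisfy equations of the form (8), so Theorem 1 bounds their degrees. They therefore form a computable constructible family over $C$.

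Having a common zero in $\mathrm{GL}_r(\overline K)$ is a constructible condition on this family, since it says that the specialized equations are solvable for a dense set of $y$. By quantifier elimination, find a stable subspace $\mathcal V$ of largest dimension among those whose zero set $P$ is nonempty.

By $(*)$, $P$ contains a translate of $Q$ by a matrix over $C$. Replace $W$ and $Q$ by these translates, and $G$ by its conjugate. By maximality, $\mathcal V$ consists of all polynomials of degree at most $D$ that vanish on $Q$. Hence $P=M_0H$, where $H$ is the zero set of the space of polynomials of degree at most $D$ vanishing on $G$.

The set $H$ is the stabilizer of that space under right translation, so it is a group. It lies in the group given by Fact 2, so $H^t\subseteq G^\circ$. We compute $H$ as the right stabilizer of $P$.

**Step 3: Characters.** The map $K\otimes_{\sigma,K}K[P]\to K[P]$ induced by $\sigma$ is surjective. Both sides are coordinate rings of reduced varieties geometrically isomorphic to $H$, so the map is bijective. In particular, $\sigma$ permutes the $K$-components of $P$. Replace $\sigma$ by a power that fixes them, and choose one component $P_0$. After translating $W$ and $Q$ by an element of $H(C)$, we may assume $Q_0=Q\cap P_0\ne\emptyset$.

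Let $K'$ be the algebraic closure of $K$ in $K[P_0]$. Then $P_0$ is an $H^\circ$-torsor over $K'$. The map $K\otimes_{\sigma,K}K'\to K'$ is injective, and hence bijective by dimension.

Compute a basis $\chi_1,\dots,\chi_s$ of the characters of $H^\circ$, as in [13, 15]. By Hilbert's Theorem 90, there are units $u_j\in K[P_0]$ with $u_j(XM)=\chi_j(M)u_j(X)$ for $M\in H^\circ$. We find them by search. The quotients $a_j=\sigma(u_j)/u_j$ are $H^\circ$-invariant, so they lie in $K'$. Put
$$\Lambda=\{e\in\mathbb Z^s\mid \sigma(\rho)\,a^e=\rho\text{ for some }\rho\in K'^\times\}.$$
We claim that
$$\operatorname{rank}\Lambda=\dim H-\dim G.\tag{10}$$

If $e\in\Lambda$, then $\rho u^e$ is fixed by $\sigma$. Each component of $W$ has a dense orbit of an iterate of $F$, so $\rho u^e$ is a nonzero constant on each $K$-component of $Q_0$. These components are $G^\circ$-stable. Hence $\chi^e$ is trivial on $G^\circ$.

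Conversely, let $\chi^e$ be trivial on $G^\circ$. After replacing $e$ by a multiple, it is trivial on $G\cap H^\circ$. Since $Q_0$ is a torsor under this group over $K'$, the restriction of $u^e$ to $Q_0$ is an element $\rho^{-1}\in K'^\times$. Since $Q_0$ is $\sigma$-stable, $\sigma(\rho)a^e=\rho$. As $H^t\subseteq G^\circ$ and $H^\circ/H^t$ is a torus, (10) follows.

**Step 4: The rank of $\Lambda$.** Let $\mathcal D$ be the space of differential $1$-forms of $K'/C$, viewed as a $K$-space. On $\mathcal D\oplus K^s$, consider the $\sigma$-semilinear map
$$\Phi(\omega,c)=\Big(\sigma\omega+\sum_j\sigma(c_j)\frac{da_j}{a_j},\;\sigma c\Big).$$
Its matrix is invertible, because $\sigma$ takes a $K$-basis of $K'$ to a $K$-basis, and $g$ has nonzero Jacobian. Apply Theorem 1 to $[\omega:c:1]$. It shows that the fixed vectors of $\Phi$ have computably bounded degree. They form a finite-dimensional $C$-space, and we compute a basis by quantifier elimination.

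Choose a smooth affine model $U$ of $K'$ on which all the forms in this basis are regular. If $\sigma(\rho)a^e=\rho$, then $(d\rho/\rho,e)$ is fixed by $\Phi$. So $d\rho/\rho$ is regular on $U$, and $\rho$ is a unit on $U$.

Let $\rho_1,\dots,\rho_l$ be given by Lemma 1. Then $\Lambda$ has the same rank as
$$\Big\{e\;\Big|\;a^e\prod_i\big(\sigma(\rho_i)/\rho_i\big)^{n_i}=1\text{ for some integers }n_i\Big\}.$$
This lattice is computable by Fact 3. By (10), so is $\dim G$. ∎

We now pass from tame cores to standard maps.

**Lemma 6.** Let $f=(\ell(\xi),h(\xi,x))$ be defined over $\mathbb Q$, with $\ell$ invertible affine. Suppose that $x$ is empty or $f$ is hyperbolic in $x$. One can compute $N$, a standard map $g$ over some $C$, and a rational map $\Psi$ such that $\Psi\circ g=f^N\circ\Psi$. The map $\Psi$ sends points generic over $C$ to points generic over $\mathbb Q$. Moreover, the closure of the $f$-orbit of a generic point $(\xi,x)$ contains $\{\xi\}\times\Omega^\nu$.

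*Proof.* By Fact 3, choose $N$ so that the eigenvalues of $\ell^N$ generate a torsion-free group, and compute a basis $q_1,\dots,q_e$ of it. Take $\xi_*$ generic and $C=\overline{\mathbb Q(\xi_*)}$. The Jordan form gives $\ell^{Nj}(\xi_*)=\psi(j,q_1^j,\dots,q_e^j)$, where $\psi$ has entries in $C[t,s^{\pm1}]$. Put
$$g(t,s,x)=\big(t+1,\;q_1s_1,\dots,q_es_e,\;h_N(\psi(t,s),x)\big),\qquad\Psi=(\psi,x).$$
The points $(j,q_1^j,\dots,q_e^j)$ are dense, so $\Psi\circ g=f^N\circ\Psi$.

Since $\psi$ takes the value $\xi_*$, it induces a field embedding $\mathbb Q(\xi)\to C(t,s)$. This preserves genericity and all the degrees $\delta_i$. The last claim follows from Corollary 1, because all generic points are conjugate. ∎

**Theorem 2 (Acceleration).** For a tame masked program and a word $w$, the set $\mathrm{cl}(w^*)$ is computable.

*Proof.* The ranks of the powers of $w$ stabilize, so some power $u$ satisfies $u\to u$. Apply Lemma 6 to $f_u$, taking $\xi=y$ if $f_u$ is affine. Apply Proposition 3 to $g$ and the reduced matrix $B_{u^N}\circ\Psi$, at a generic point. Taking the image under $\Psi$ gives the reduced closure of $(u^N)^*$. The map (3) then gives $\mathrm{cl}((u^N)^*u)$.

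Finally, $w^*$ is the union of a finite language and the product of $(u^N)^*u$ with a finite language. Lemma 3 finishes the proof. ∎

**Example 1.** For an integer $N\ge1$, consider the branch
$$(y,z_1,z_2)\gets\big(y^2,\;2(1+y)z_1,\;2^Nyz_2\big).$$
Each step multiplies $z_1/(1-y)$ by $2$ and $z_2/y$ by $2^N$. By Corollary 1, the map $(s,y)\mapsto(2s,y^2)$ has dense generic orbits. So the summary is generated by the irreducible polynomial
$$\big((1-y)z_1'\big)^Ny'z_2-\big((1-y')z_1\big)^Nyz_2'.$$
The program is quadratic, but a template for its summary needs degree $2N+2$.

## 5 Summarizing All Paths by Flattening

Throughout this section, the core maps are those of a tame program, and $k=\mathbb Q$.

### 5.1 Invertible Systems

Singular matrices will lead to infinite generating sets, so we allow them here.

**Proposition 4.** Consider an invertible system on a monoid $\mathcal U\subseteq\Sigma^*$, and let $S\subseteq\mathcal U$ be any subset. Call a language *admissible* if it lies in a finite product of languages of the forms $S\cup\{\varepsilon\}$ and $w^*$ with $w\in\mathcal U$. Then $\mathrm{cl}(S^*)\subseteq\mathrm{cl}(L)$ for some admissible $L$.

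*Proof.* If all $f_w$ with $w\in\mathcal U$ are affine, take $\xi=y$. Otherwise, use the splitting of Definition 3. Add the matrix of the affine map $\ell_w$ to the system as a further diagonal block. This only strengthens the conclusion.

Fix a generic $y$. Put $\dim L=\dim W_L(y)$, and call $L$ *irreducible* if $W_L(y)$ is. We need four properties.

(i) Every language is a finite union of irreducible ones. To see this, sort the words by the components that contain their points.

(ii) $\dim wL=\dim Lw=\dim L$. Indeed, $W_{wL}(y)$ is a translate of $W_L(f_w(y))$. Also, appending $w$ is a map that is étale at all points with generic core.

(iii) If $L$ and $L'$ are irreducible, so is $LL'$. Suppose a product $\varphi_1\varphi_2$ vanishes on $W_{LL'}(y)$. For each $w\in L$, one factor vanishes on the irreducible set $W_{wL'}(y)$. For each factor, this is a closed condition on the point $(A_w(y),f_w(y))$. Since $L$ is irreducible, one factor works for all $w$.

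(iv) For every $w$, there is $j\ge1$ such that $(w^j)^*$ is irreducible and $(w^j)^+$ has the same closure. This follows from Lemmas 4 and 2(a).

**Step 1: A torsion group.** Choose an irreducible admissible $Y$ of largest dimension. Take $w\in Y$, with $j$ as in (iv), and put
$$E=Yw^{j-1}(w^j)^*\cup\{\varepsilon\}.$$
The first part contains $(w^j)^+$, so adding $\varepsilon$ does not change its closure. Thus $E$ is irreducible, admissible and of largest dimension.

Let $Y'$ be any irreducible admissible language, and let $v\in Y'$. Then $EY'E$ is irreducible and admissible, and it contains $vE$ and $Ev$. By (ii) and maximality,
$$\mathrm{cl}(vE)=\mathrm{cl}(EY'E)=\mathrm{cl}(Ev).\tag{11}$$
In particular $\mathrm{cl}(EE)=\mathrm{cl}(E)$. So $[E]=[E^*]$ is a groupoid by Lemma 4.

By (11) and Lemma 3, the map $c(v)=\mathrm{cl}(vE)$ is a monoid homomorphism. It is constant on each irreducible admissible language. So $c(S)$ is finite by (i), and every $c(v)$ has finite order by (iv). Thus $\Gamma=c(S^*)$ is a finitely generated torsion group.

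It suffices to prove that $\Gamma$ is finite. We can then take $L=S_0E$ for a finite set $S_0$ with $c(S_0)=\Gamma$.

**Step 2: Returning to $y$.** Let $\Delta$ be the closure of $\{\ell_v\mid v\in E\}$ in the affine group. It is a closed submonoid, and hence a group. By (11), each $\ell_v$ normalizes $\Delta$, and the coset $\ell_v\Delta$ depends only on $c(v)$. We obtain an antihomomorphism from $\Gamma$ to the linear algebraic group $\mathrm{Norm}(\Delta)/\Delta$. By Fact 1, its kernel $\Gamma_1$ has finite index. So $\Gamma_1$ is finitely generated.

Write $y=(\xi,x)$. We claim that the projection of $W_E(y)$ to the core space has closure
$$O=\overline{\Delta\xi}\times\Omega^\nu.$$
This is clear if $x$ is empty. Otherwise, some $w_0\in\mathcal U$ has a hyperbolic core, and after taking a power, $c(w_0)=1$. Then $\mathrm{cl}(Ew_0^*)=\mathrm{cl}(E)$. The last statement of Lemma 6, applied at each $f_v(y)$ with $v\in E$, proves the claim.

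If $c(v)\in\Gamma_1$, then $\ell_v\in\Delta$, so $W_E(f_v(y))$ projects densely onto the same $O$. Both projections contain a dense open subset of $O$. Since $O$ is irreducible and contains $y$, they have a common point that is generic over $\mathbb Q$. As $[E]$ is a groupoid, it has an arrow from $f_v(y)$ to $y$. Hence $[vE]$ has an arrow from $y$ to $y$.

**Step 3: Linearity.** For $\gamma\in\Gamma_1$, put $G_\gamma=\{M\mid(y,M,y)\in\gamma\}$. These sets are nonempty by Step 2, and $G_{\gamma'}G_\gamma\subseteq G_{\gamma\gamma'}$. The set $G=G_1$ is a closed group.

Multiplying by an element of $G_{\gamma^{-1}}$ on either side shows that $G_\gamma$ is both a left and a right coset of $G$. So $\gamma\mapsto G_\gamma$ is an antihomomorphism to $\mathrm{Norm}(G)/G$.

It is injective. If $G_{c(v)}=G$, then $[vE]$ contains the identity arrows, so $\mathrm{cl}(E)\subseteq\mathrm{cl}(vEE)=\mathrm{cl}(vE)$. Equality follows by irreducibility and dimension. By Fact 1, $\Gamma_1$ is finite, and so is $\Gamma$. ∎

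### 5.2 Arbitrary Matrices

**Theorem 3 (Flattening).** For every tame masked program, there are words $w_1,\dots,w_s$ with $\mathrm{cl}(\Sigma^*)=\mathrm{cl}(w_1^*\cdots w_s^*)$.

The induction on rank and the exterior-power argument are adapted from [16].

*Proof.* Call $L$ *covered* if $\mathrm{cl}(L)\subseteq\mathrm{cl}(w_1^*\cdots w_s^*)$ for some words $w_i$. Finite languages and the languages $w^*$ are covered. Subsets, finite unions and products of covered languages are covered, the last by Lemma 3.

We use downward induction on $r$. Suppose the language $L_{>r}$ of words of rank above $r$ is covered. Let $P$ be the set of words of rank $r$ in $(L_{>r}\cup\{\varepsilon\})\Sigma$. It is covered.

Given a word of rank $r$, repeatedly cut off the shortest nonempty prefix of rank $r$. This writes the word as $p_1\cdots p_Nq$, with $p_i\in P$, $p_i\to p_{i+1}$ and $q\in L_{>r}\cup\{\varepsilon\}$. It suffices to cover these products $p_1\cdots p_N$.

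**Step 1: The graph.** Consider the directed graph $\to$ on all words of rank $r$, and fix a generic $y$. For each vertex $p$, choose a preimage $y^-$ of $y$ under $f_p$. It exists and is generic, since $f_p$ is dominant. Let the vector $\iota_p$ span the image of $\bigwedge^rA_p(y^-)$. For each vertex $q$, let $\kappa_q$ be a linear form with the same kernel as the rank-one map $\bigwedge^rA_q(y)$.

Then $p\to q$ exactly when $\kappa_q(\iota_p)\ne0$. So the edges form the support of a matrix of rank at most $\rho=\binom mr$. In particular, there are no $\rho+1$ edges $p_j\to q_j$ with $p_j\not\to q_i$ for all $i<j$. This has two consequences.

- At most $\rho$ strongly connected components contain an edge. Otherwise, choose one edge in each of $\rho+1$ components, in topological order.
- A path changes component at most $2\rho$ times. Otherwise, choose every second edge at which it changes component.

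So it suffices to fix a component $\mathcal C$ that contains an edge, and to cover the products along paths in $P\cap\mathcal C$.

**Step 2: Connecting words.** Let $u$ be the product along a cycle in $\mathcal C$. Then $u\to u$. For each $p\in\mathcal C$, there are words $a,b$ of rank $r$ such that $a\to p\to b$, the word $a$ begins with $u$, and $b$ ends with $u$.

Finitely many of the vectors $\iota_a$ span all of them, and likewise for the forms $\kappa_b$. So we may choose $a=a_p$ and $b=b_p$ from finite sets $\mathcal A$ and $\mathcal B$. Put
$$S=\{a_p\,p\,b_p\mid p\in P\cap\mathcal C\}\;\cup\;\{a_p\,p\,p'\,b_{p'}\mid p\to p'\text{ in }P\cap\mathcal C\}.$$
This is a covered subset of $\mathcal U_u$. Apply Proposition 4 to the reduced system of $u$. It gives an admissible $L$ with $[S^*]\subseteq[L]$ in the reduced system. Since $S$ is covered, so is $L$. We will show that the products in question have their arrows in $[P\mathcal BL\mathcal AP]$.

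**Step 3: Telescoping.** Let $p_1\to\cdots\to p_N$ be a path in $P\cap\mathcal C$, and abbreviate $a_i=a_{p_i}$ and $b_i=b_{p_i}$. Take $y_0$ generic, and put $y_i=f_{p_i}(y_{i-1})$ and $y_i^+=f_{b_i}(y_i)$. Choose $y_i^-$ with $f_{a_i}(y_i^-)=y_{i-1}$.

Let $V_i$ be the image of $A_{p_i}(y_{i-1})$. Define linear maps $\alpha_i:\Omega^r\to V_i$, $\beta_i:V_i\to\Omega^r$ and $\tau_i:V_i\to V_{i+1}$ by
$$A_{a_ip_i}(y_i^-)=\alpha_iR(y_i^-),\qquad\beta_i=R(y_i^+)A_{b_i}(y_i)|_{V_i},\qquad\tau_i=A_{p_{i+1}}(y_i)|_{V_i}.$$
They are isomorphisms, because $a_ip_i$, $p_ib_iu$ and $p_ip_{i+1}$ have rank $r$. The words of $S$ give the reduced arrows
$$(y_i^-,\;\beta_i\alpha_i,\;y_i^+),\qquad(y_i^-,\;\beta_{i+1}\tau_i\alpha_i,\;y_{i+1}^+).$$

The reduced set $[S^*]$ is a groupoid by Lemma 4. So it contains each $(y_i^+,\beta_{i+1}\tau_i\beta_i^{-1},y_{i+1}^+)$. It therefore also contains
$$\gamma=\big(y_1^+,\;\alpha_N^{-1}\tau_{N-1}\cdots\tau_1\beta_1^{-1},\;y_N^-\big).$$
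The map (3) sends $\gamma$ to an original arrow $\tilde\gamma\in[Lu]$. Write $a_N=ua'$. The product
$$(p_1b_1)[y_0]\cdot\tilde\gamma\cdot(a'p_N)[f_u(y_N^-)]$$
runs from $y_0$ to $y_N$ and has matrix $\tau_{N-1}\cdots\tau_1A_{p_1}(y_0)$. So it equals $(p_1\cdots p_N)[y_0]$. By Lemma 3, it lies in $[P\mathcal BL\mathcal AP]$, and this language is covered. ∎

### 5.3 The Algorithm, Soundness, and Completeness

Fix a computable sequence $w_1,w_2,\dots$ in which every nonempty word occurs infinitely often.

> **Algorithm 1 (Flatten).** *Input:* a tame masked program.
>
> 1. Set $Z\gets\mathrm{cl}(\{\varepsilon\})$.
> 2. For $j=1,2,\dots$:
>    - Set $Z\gets\mathrm{cl}(w_1^*\cdots w_j^*)$, using Theorem 2 and Lemma 3.
>    - If $Z$ is stable under $(y,M,y')\mapsto(y,A_i(y')M,f_i(y'))$ for every $i\in\Sigma$, leave the loop.
> 3. Return the ideal of $\{(y,z,y',Mz)\mid(y,M,y')\in Z,\ (y,z)\text{ a state}\}$.

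**Theorem 4 (Soundness and Completeness).** On every tame masked program over $\mathbb Q$, Algorithm 1 terminates and returns the strongest polynomial summary.

*Proof.* We always have $Z\subseteq\mathrm{cl}(\Sigma^*)$. If $Z$ is stable, it contains the arrows of all words, so equality holds. The set in line 3 then has the same closure as the set of all $(y,z,f_w(y),A_w(y)z)$.

The list of words from Theorem 3 occurs as a subsequence of $w_1,w_2,\dots$. From that point on, $Z=\mathrm{cl}(\Sigma^*)$, which is stable. ∎

## 6 Extensions and a Limit

### 6.1 Preconditions and Masked Templates

**Corollary 2.** Consider a tame masked program whose precondition is a variety over $\mathbb Q$. Suppose each component projects densely onto the core space. Then the strongest polynomial invariant is computable.

*Proof.* Let $(y,z)$ be a generic point of a component. Then $y$ is generic, so Algorithm 1 gives $W_{\Sigma^*}(y)$. The invariant for this component consists of the rational polynomials that vanish at $(y',Mz)$ for all $(M,y')\in W_{\Sigma^*}(y)$. ∎

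The next corollary concerns the model of [24], including its guards, known inequalities, precondition and postcondition.

**Corollary 3.** Suppose some branch $i$ has a cohomologically hyperbolic core map and $\det A_i\ne0$. Suppose also that the core values that enable this branch and satisfy the known inequalities are Zariski dense. Then it is decidable whether the constraints of the Mask algorithm have a solution $z=I(y)$ of some degree.

*Proof.* The inductive constraint gives $I\circ f_i=A_iI+b_i$ on a dense set, and hence identically. Apply Proposition 2 to $[I:1]$. Its proof is unchanged for complex coefficients, so $\deg I$ has a computable bound. What remains is a first-order sentence over the reals, which is decidable by Tarski's theorem. ∎

### 6.2 Fixed Initial States

The *Skolem problem* asks whether a given rational linear recurrence sequence has a zero.

**Theorem 5.** Consider single-branch masked programs with one rational initial state. The matrix $A$ is arbitrary.

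1. With one core variable and any polynomial core update, the strongest polynomial invariant is computable.
2. With any number of core variables and an affine core update, computing the strongest polynomial invariant is Turing equivalent to the Skolem problem.

*Proof.* Let $(y_j,z_j)$ be the run. In both cases, we find $J,N$, a standard map $g$ over $\overline{\mathbb Q}$ with an orbit $p_j$, and a map $\psi$ regular along that orbit, such that $y_{J+Nj}=\psi(p_j)$. We also ensure:

$(\dagger)$ For each nonzero polynomial $\varphi$, we can compute an index beyond which $\varphi(p_j)\ne0$.

In case 1, if $\deg f\ge2$, the logarithmic height satisfies $\mathrm{ht}(f(y))\ge2\,\mathrm{ht}(y)-c$ for a computable $c$. So we can decide whether the core orbit is finite. If it is infinite, its heights grow effectively, and we take $g=f$. If $\deg f\le1$, finiteness is immediate to decide. For an infinite orbit, $f$ is then conjugate to $t\mapsto t+1$ or to $s\mapsto qs$ with $q\in\mathbb Q\setminus\{0,\pm1\}$, and $(\dagger)$ is clear. For a finite orbit, take the standard map with no variables.

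In case 2, discard the initial steps that account for the zero eigenvalues. Then use the closed form from Lemma 6, with $p_j=(j,q_1^j,\dots,q_e^j)$. The sequence $\varphi(p_j)$ is a nonzero nondegenerate linear recurrence sequence. It has finitely many zeros by the Skolem–Mahler–Lech theorem. Its norm is a rational recurrence sequence with the same zeros. Querying a Skolem oracle on successive tails gives $(\dagger)$.

Now consider the system over $g$ whose matrix performs $N$ program steps. Pass to a power $u$ with $u\to u$, and to its reduced system. By $(\dagger)$, beyond a computable index the matrices $R$, $T$, $B_u$ and $B_u^{-1}$ are regular along the orbit. Also by $(\dagger)$, every infinite subsequence of the orbit is dense.

Proposition 3 computes the reduced orbit closure. The maps (3) and $\psi$ give the closure of the run along an arithmetic progression of times. Finitely many images of this set, together with finitely many initial states, give the whole closure.

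For the converse in case 2, we use the multiplication idea of [18]. Let an affine core hold a counter and generate a recurrence sequence $u_j$. Put $z_0=1$ and $z_{j+1}=u_jz_j$. The closure of the run has finitely many points with $z\ne0$ exactly when some $u_j=0$. ∎

A recent preprint [26] announces that the Skolem problem is decidable. We do not use that result. Together with Theorem 5, it would make case 2 computable.

### 6.3 Noninvertible Affine Cores

The following is the reduction of [16], restated for summaries.

**Proposition 5.** The strongest polynomial summary is not computable for masked programs whose core updates are arbitrary affine maps.

*Proof.* Boundedness of Petri nets with reset arcs is undecidable [12]. Let $y$ hold the marking. A transition that consumes $u_i$ tokens from place $i$ updates $y$ affinely. Let its branch also multiply $z_1$ by $\prod_i\prod_{0\le j<u_i}(y_i-j)$ and leave $z_2$ unchanged. Add one branch that sets $y$ to the initial marking and $(z_1,z_2)$ to $(1,0)$.

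Words without this branch satisfy $z_2'=z_2$. So setting $z_2=1$ and $z_2'=0$ in the summary gives the closure $V$ of the states reachable after initialization. Along these runs, $z_1\ne0$ exactly when all transitions since the last initialization were enabled. The net is therefore bounded exactly when $V\setminus\{z_1=0\}$ has a finite projection to $y$. ∎

## 7 Related Work

**Constraint Solving.** The split into core and non-core variables is due to Wu et al. [24]. Their algorithms handle guards and inequalities and are practical, but they work within a template. Müller-Olm and Seidl [17] and Bayarmagnai, Mohammadi and Prébet [6] compute all equality invariants up to a given degree for general polynomial loops. Theorem 4 removes the degree restriction for summaries of tame masked programs.

**Strongest Invariants.** Derksen, Jeandel and Koiran [10] compute the closure of a finitely generated matrix group. Hrushovski, Ouaknine, Pouly and Worrell [16] do so for semigroups. For rational matrices, their result is the case $n=0$ of our computation of $\mathrm{cl}(\Sigma^*)$.

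*Comparison with [10, 16].* We take the use of Schur's theorem from [10], and the rank graph from [16]. In our setting, the matrices vary with a nonlinear core, and the core maps need not be injective. The transitions therefore do not in general lie in a finite-dimensional algebraic monoid. Lemma 4 and Proposition 4 replace that structure with a groupoid over generic points. The term flattening comes from the analysis of counter systems [4].

**Recurrence Analysis.** Complete methods exist for classes of solvable loops [21, 27]. For unsolvable loops, Amrollahi et al. [2] search for combinations of variables that have closed forms, and Cyphert and Kincaid [9] summarize a solvable abstraction. These methods need not find all relations of the original loop. Müllner, Moosbrugger and Kovács [18] prove Skolem-hardness for single-path polynomial loops.

**Difference Galois Theory.** The group $G$ of Proposition 3 plays the role of the difference Galois group. For one map, Lemma 4 is a geometric form of the torsor theorem [20]; see also Ghioca and Xie [14]. Feng [13] adapted Hrushovski's algorithm [15] to the shift on $\overline{\mathbb Q}(t)$, and Dreyfus and Poulet [11] treat equations of order three. Steps 2 and 3 of Proposition 3 follow the scheme of [13, 15]. Our additions are the degree bound over tame maps of any dimension, and its use on logarithmic forms to determine the characters.

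**Other Methods.** Xie [25] controls the degree growth of rational maps by recursive inequalities between mixed degrees, which suggested condition (9). Lemma 5 is a quantitative form of an exchange property suggested by the work of Brändén and Huh [7] and Murota [19].

## 8 Conclusions and Future Work

For masked programs with a tame core and nondeterministic branching, all polynomial relations between the initial and the current state can be computed. Finitely many single-path loops determine these relations, and a geometric degree bound makes each such loop computable.

The algorithm uses unbounded searches. We give no complexity bound and no implementation. We also leave two cases open: dominant cores that are not tame, and fixed initial states for several branches or for nonlinear cores in several variables.
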